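# Polynomial-Time Adaptive One-Bit Recovery of Dictionary-sparse Signals: A Geometric-Mean Error Bound and Its Optimality under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive thresholds have been proposed as a way to recover effectively dictionary-sparse signals from binary measurements with exponentially decaying error. Whether such decay is possible depends on the dictionary. We study how much of the accuracy that a tight frame permits can be reached in polynomial time. Suppose that the convex class of signals with effective analysis sparsity $s$, in a frame of $N$ vectors, can be covered by $2^H$ balls of radius $\rho$. We give a randomized polynomial-time scheme that recovers each fixed signal to error $\epsilon\ge32\rho$ from $O((\rho^2s\epsilon^{-4}+H\log^4(2s/\epsilon))\log N)$ measurements. It uses randomly reweighted Gaussian rows and adapts only the thresholds. Up to logarithms, its error is the geometric mean of the best error for the given frame and the dictionary-free rate. Under the randomized Exponential Time Hypothesis (ETH), the term $\rho^2s\epsilon^{-4}\log N$ is necessary up to a constant, even with adaptive rows and even when the class is nearly two-dimensional. This lower bound holds for fixed $s,\rho,\epsilon$ and growing $N$, once $\rho^2s\epsilon^{-4}$ is large compared with the exponent of the running time. On the same frames, $O(\log(1/\epsilon))$ measurements suffice with unlimited computation.

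## I. Introduction

The number of samples needed to acquire a signal is governed by what is known about it beforehand. In compressed sensing this knowledge is sparsity. In its one-bit version [2], each sample is reduced to a comparison with a threshold:
$$y=\operatorname{sign}(Af-\varphi),\qquad f\in\mathbb R^n,\quad A\in\mathbb R^{m\times n}.$$
For exactly sparse signals, choosing the thresholds from earlier answers makes the error decay exponentially in $m$ [3].

Many signals are instead compressible in a redundant dictionary $D\in\mathbb R^{n\times N}$. A signal is *effectively $s$-analysis-sparse* if $\|D^Tf\|_1\le\sqrt s\|D^Tf\|_2$ [4]. For such signals, Beheshti, Daei and Haddadi [1] propose a $T$-stage scheme with thresholds $A\hat f+\tau$, where $\hat f$ is the current estimate and $\tau$ is a Gaussian dither. They state an error bound of order $2^{-T}$.

With $O(s\log N)$ measurements per stage, that bound cannot hold for every dictionary. It fails for an orthonormal basis (Section III). For other dictionaries the signal class is much thinner, and exponential decay is possible down to a small floor. The useful question is therefore how well an efficient scheme can exploit the particular dictionary it is given.

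### A. Contributions

All results concern tight frames and recovery of each fixed signal with probability at least $2/3$.

1. **A scheme that adapts to the dictionary.** With about $H$ measurements, up to logarithmic factors, the error halves at every stage until it reaches order $\sqrt{e_H\bar e_H}$. Here $e_H$ is the best error of any $H$-bit description of the convex signal class, and $\bar e_H=\sqrt{s\log N/H}$. The scheme runs in polynomial time and need not know $e_H$.

2. **A matching lower bound.** Under randomized ETH, and in the parameter range of Theorem 2, this geometric mean cannot be improved. The hard frames permit exponential decay down to a floor $\rho$, yet efficient schemes need order $\rho^2s\epsilon^{-4}\log N$ measurements for error $\epsilon$.

### B. Prior Works and Key Differences

Baraniuk et al. [4] gave nonadaptive guarantees for tight frames. They suggested that adaptive thresholds should give exponential decay, provided the sparsity is exact. Chen, Mazumdar and Yuan [7] proved near-optimal $m^{-1/3}$ lower bounds for approximately sparse vectors in standard nonadaptive models. Guarantees for convex programs that depend on the particular signal set use its Gaussian width [5], [6]. That width can remain large when the covering numbers are small, and Section III shows a case where our bound is far smaller.

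Giryes, Plan and Vershynin [8] showed that stable analysis-sparse recovery can need many more measurements than the manifold dimension. Their obstruction is information-theoretic, whereas our hard classes have very small entropy.

Computational hardness is known for cosparse projection [9] and for approximating the sparsest vector in a subspace [10]. The closest result is by Bhattiprolu [11], who proves almost-polynomial inapproximability of the $\ell_1\to\ell_2$ distortion of a subspace, unless NP has randomized quasipolynomial algorithms. A sharp measurement bound needs more than an approximation factor. It needs the correct running-time exponent, and instances whose whole signal class is close to a low-dimensional subspace.

Several ingredients are borrowed. Recentering by stages comes from [3] and [1]. The random weights are a form of precision sampling [12]. The estimator within a stage combines the linear estimator of [5] with the lifting of [13]. The hard frames use linear consistency constraints in the spirit of [14], together with coding and hashing ideas from parameterized reductions [15], [16].

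*Notation.* We write $\log$ for $\log_2$, and $C,c$ for positive constants. Throughout, $DD^T=I_n$ and $N\ge2$. We identify $f$ isometrically with $x=D^Tf$ in the subspace $E=\operatorname{range}(D^T)$, and put
$$\Sigma_s=\{x\in E:\|x\|_1\le\sqrt s\|x\|_2,\ \|x\|_2\le1\},\qquad K_s=\{x\in E:\|x\|_1\le\sqrt s,\ \|x\|_2\le1\}.$$
Clearly $\Sigma_s\subseteq K_s$. Conversely, if $\Sigma_s$ contains a unit vector $x_0$, then $\frac23x_0+\frac13K_s\subseteq\Sigma_{9s}$.

## II. Main Result

A *scheme* is a randomized algorithm that receives a rational basis of $E$, makes $m$ threshold queries, and outputs an estimate of $x$. Both rows and thresholds may depend on earlier answers. Numerical parameters, including $\sqrt s$, are rational. A scheme has *accuracy $\epsilon$* on a set if, for each fixed signal in the set, its Euclidean error is at most $\epsilon$ with probability at least $2/3$.

For an integer $H\ge1$, let $e_H$ be the least radius for which $2^H$ balls cover $K_s$. Maurey's argument [20] covers $\sqrt sB_1^N$ by $(2N+1)^t$ balls of radius $\sqrt{s/t}$. Hence, for every frame,
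$$e_H\le C\bar e_H,\qquad \bar e_H:=\sqrt{s\log N/H}.\tag{1}$$

The number $e_H$ limits all schemes, efficient or not. Suppose a scheme has accuracy $\epsilon$ on a set whose points are more than $2\epsilon$ apart. Some choice of its random coins recovers two thirds of these points, each from a different answer string. So the set has at most $\frac32 2^m$ points. In particular, accuracy $\epsilon$ on $K_s$ forces $e_{m+1}\le2\epsilon$.

**Theorem 1 (Upper bound).** *Let $s\ge1$, $H\ge1$, $0<\epsilon\le1/2$ and $L=\log(2s/\epsilon)$. Algorithm 2 uses $\lceil\log(1/\epsilon)\rceil$ stages, draws all rows in advance, and runs in time polynomial in the input length and $m$.*

*(a) Given a number $\rho$ with $e_H\le\rho\le\epsilon/32$, it has accuracy $\epsilon$ on $K_s$ with*
$$m\le C\Big(\frac{\rho^2s}{\epsilon^4}+HL^4\Big)\log N.$$

*(b) Given no information about $e_H$, it has accuracy $\epsilon+C\sqrt{e_H\bar e_H}$ on $K_s$ with $m\le CHL^4\log N$.*

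*Proof.* See Appendix A.

Randomized ETH states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\delta\nu})$. Let $\mathcal D(s,\rho)$ be the family of frames for which $K_s$ lies within distance $\rho/2$ of a two-dimensional subspace.

**Theorem 2 (Lower bound).** *Assume randomized ETH. There is a constant $c>0$ with the following property. Fix $\omega\ge1$, $s\ge4$ and $0<\rho\le\epsilon\le1/8$ such that $\rho^2s\epsilon^{-4}\ge\omega/c$. Consider any scheme that runs in time $O(\ell^\omega)$ on inputs of length $\ell$ and uses*
$$m\le c\,\frac{\rho^2s}{\epsilon^4}\log N\tag{2}$$
*measurements. Then there are frames in $\mathcal D(s,\rho)$, with $N$ arbitrarily large, for which it does not have accuracy $\epsilon$ on $\Sigma_s$.*

*Proof.* See Appendix B.

Condition (2) is the same as $\epsilon\le c^{1/4}\sqrt{\rho\,\bar e_m}$, which is again the geometric mean.

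Frames in $\mathcal D(s,\rho)$ have $e_H\le\rho$ for $H=\lceil2\log(5/\rho)\rceil$. Take $\omega$ at least as large as the exponent of Algorithm 2. If also $\rho\le\epsilon/32$ and $\rho^2s\epsilon^{-4}\ge HL^4$, the two theorems match up to a constant factor.

With unlimited computation, one can find the two-dimensional subspace and bisect along an orthonormal basis of it. This gives error at most $\sqrt2\cdot2^{-T}+\rho/2$ from $2T$ measurements.

The scheme has three parts.

1. **Random precision.** Each analysis coefficient receives a random tolerance $b_j$. Most tolerances are loose, which makes them cheap to meet. The tight ones distinguish the centers of a cover of $K_s$, although the scheme never computes that cover.

> **Algorithm 1: Tolerance generator**
>
> **Input:** $s,H$, scale $\eta\le1$, radius $\rho\le\eta/16$, failure probability $\beta\le1/2$.
>
> 1. Set $\lambda=\eta^2/(8\sqrt s)$, $p=256\rho^2/\eta^2$ and $\mu=64(H+\lceil\ln(1/\beta)\rceil)$.
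> 2. Set $\pi(r)=\min\{1,\ p+\mu r^2/\eta^2\}$.
> 3. Let $b$ take values in $\{2^{l-1}\lambda:l=0,1,\dots\}$, with $\Pr(b\le2^{l-1}\lambda)=\pi(2^{l+1}\lambda)$.
>
> **Output:** independent copies $b_1,\dots,b_N$ of $b$, and $\Lambda=\lceil(16\eta^2\,\mathbb Eb^{-2}/\beta)^{1/2}\rceil$.

2. **Adaptive sampling.** With $W=\operatorname{diag}(1/b_j)$, the rows are $DWg_i$ for standard Gaussian vectors $g_i$. This reweighting departs from the standard Gaussian matrix of [1]. The thresholds keep the form $A\hat f+\tau$.

3. **Adaptive recovery.** A convex quadratic program finds a signal that meets all the tolerances.

> **Algorithm 2: Sampling and recovery**
>
> Set $T=\lceil\log(1/\epsilon)\rceil$, $x_0=0$, $\eta_t=2^{T-t-1}\epsilon$ and $\beta_t=\frac1{30}\max\{2^{t-T},1/T\}$.
> In case (a), set $\rho_t=\rho$. In case (b), set $\rho_t=\min\{\eta_t/16,\ \eta_t^2\sqrt{H/s}\}$.
>
> For $t=1,\dots,T$:
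>
> 1. Obtain $W,\Lambda$ from Algorithm 1 with parameters $\eta_t,\rho_t,\beta_t$.
> 2. For $i\le m_t=\lceil C\Lambda^2\log(N/\beta_t)\rceil$, draw $(g_i,\gamma_i)\sim\mathcal N(0,I_{N+1})$ and observe
> $$y_i=\operatorname{sign}\big(\langle Wg_i,x-x_{t-1}\rangle+\Lambda\gamma_i\big).$$
> 3. Set $\hat z=\Lambda\sum_iy_ig_i/\sum_iy_i\gamma_i$, and round $Wx_{t-1}+\hat z$ to a nearest integer vector $u$.
> 4. Let $v$ minimize $\|v\|_2$ subject to $v\in E$, $\|v\|_1\le\sqrt s$ and $\|Wv-u\|_\infty\le1$.
> 5. If $v$ is defined and $\|v-x_{t-1}\|_2\le6\eta_t$, set $x_t=v$. Otherwise set $x_t=x_{t-1}$.
>
> **Output:** $x_T$.

## III. Examples

**Orthonormal bases.** Let $D=I_n$ and $k<n$. The vectors $\frac12(1,u/k,0,\dots,0)$ with $u\in\{\pm1\}^k$ belong to $\Sigma_4$. Among them are $2^{ck}$ vectors that differ pairwise in at least $k/4$ coordinates, and hence are at least $1/(2\sqrt k)$ apart. The counting argument of Section II, with $k=Cm$, forces error at least $c/\sqrt m$ whenever $m\le cn$.

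The differences of these vectors have effective sparsity at least $k/4$. This locates the gap in the proof in [1], which takes a difference of effectively $s$-sparse signals to be effectively $4s$-sparse.

**Thin classes of large width.** Let $E=\mathbb R\oplus E_0$, where $\dim E_0\ge N/2$ and $\|v\|_1\ge c\sqrt N\|v\|_2$ on $E_0$ [21]. Then $K_s$ lies within $C\sqrt{s/N}$ of a line. Suppose $\epsilon\le1/32$ and $N\ge Cs^2/\epsilon^4$. Theorem 1(a), with $\rho=\epsilon^2/\sqrt s$, gives $m=O(L^5\log N)$.

On the other hand, $K_s$ contains the ball of radius $\sqrt{s/N}$ in $E$. Its squared Gaussian width is therefore at least $cs$, even after localization to radius $\epsilon$.

**Nearly planar classes.** Fix $s=4$, a sufficiently large exponent $\omega$, and then a sufficiently small $\epsilon$. For $\mathcal D(4,\rho)$ we obtain the following measurement counts, with the lower bounds understood as in Theorem 2.

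| $\rho$ | Unlimited computation | Time $O(\ell^\omega)$ |
|---|---|---|
| $\epsilon/32$ | $O(\log(1/\epsilon))$ | $\Theta(\epsilon^{-2}\log N)$ |
| $\epsilon^{3/2}$ | $O(\log(1/\epsilon))$ | $\Theta(\epsilon^{-1}\log N)$ |
| $\epsilon^2$ | $O(\log(1/\epsilon))$ | $O(\log^5(1/\epsilon)\log N)$ |

## Appendix

### A. Proof of Theorem 1

**Lemma 1.** *Run Algorithm 1 with $\rho\ge e_H$. With probability at least $1-\beta$, every $g\in K_s$ satisfying $|g_j|\le b_j$ for all $j$ has $\|g\|_2\le\eta$.*

*Proof.* Choose a set of at most $2^H$ points of $K_s$ that comes within $2\rho$ of every point of $K_s$. Fix a member $h$ with $\|h\|_2\ge\eta/2$, and let $S=\{j:|h_j|\ge\lambda\}$. Since $\|h_{S^c}\|_2^2\le\lambda\sqrt s=\eta^2/8$, we have $\|h_S\|_2^2\ge\eta^2/8$.

Let $J=\{j\in S:b_j\le|h_j|/2\}$ and $\pi_j=\Pr(j\in J)$. If $2^l\lambda\le|h_j|<2^{l+1}\lambda$, then
$$\pi_j\ge\pi(2^{l+1}\lambda)\ge\pi(|h_j|)\ge p.$$
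The sum $R=\sum_{j\in J}h_j^2/\pi_j$ has mean $\|h_S\|_2^2$. Its terms with $\pi_j=1$ are deterministic. The others have $\pi_j\ge\mu h_j^2/\eta^2$, so their second moments sum to at most $\eta^2\|h_S\|_2^2/\mu$.

A sum of independent nonnegative variables $\xi_j$ falls at least $r$ below its mean with probability at most $\exp(-r^2/(2\sum\mathbb E\xi_j^2))$ [19]. Thus
$$\Pr\big(R\le\tfrac12\|h_S\|_2^2\big)\le\exp\Big(-\frac{\mu\|h_S\|_2^2}{8\eta^2}\Big)\le e^{-\mu/64}\le\beta2^{-H}.$$
With probability at least $1-\beta$, every such $h$ therefore satisfies
$$\|h_J\|_2^2\ge pR>p\eta^2/16=16\rho^2.$$

On this event, suppose that $g\in K_s$ meets all the tolerances and $\|g\|_2>\eta$. Choose $h$ within $2\rho$ of $g$. Then $\|h\|_2\ge\eta/2$, and $|g_j-h_j|\ge|h_j|/2$ on $J$. Hence $\|g-h\|_2>2\rho$, a contradiction. ∎

**One stage.** Suppose $\|x-x_{t-1}\|_2\le2\eta_{t-1}=4\eta_t$ and $\rho_t\ge e_H$. We show that $\|x-x_t\|_2\le2\eta_t$ with conditional probability at least $1-3\beta_t$.

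Put $z=W(x-x_{t-1})$. The weights are independent of $x_{t-1}$, so Markov's inequality gives $\|z\|_2\le\Lambda$ except with probability $\beta_t$.

Given such a $z$, rotational invariance yields
$$\mathbb E\,y_i(g_i,\gamma_i)=\alpha\,(z,\Lambda),\qquad \alpha=\sqrt{2/\pi}\,(\|z\|_2^2+\Lambda^2)^{-1/2}\ge\frac1{2\Lambda}.$$
Each coordinate of $y_i(g_i,\gamma_i)$ has the absolute value of a standard Gaussian, and so is subgaussian. By the choice of $m_t$ and a union bound, all coordinates of the empirical mean $(\bar g,\bar\gamma)$ are within $\delta=1/(16\Lambda)$ of their expectations, except with probability $\beta_t$. In that case $\bar\gamma\ge1/4$, and
$$|\hat z_j-z_j|=\frac{|\Lambda\bar g_j-z_j\bar\gamma|}{\bar\gamma}\le4(\Lambda+|z_j|)\delta\le\frac12.$$

It follows that $\|Wx-u\|_\infty\le1$, so $x$ is feasible in step 4. The minimizer has $\|v\|_2\le\|x\|_2\le1$ and hence lies in $K_s$. The vector $g=(x-v)/2$ lies in $K_s$ and satisfies $\|Wg\|_\infty\le1$. Outside the exceptional event of Lemma 1, we get $\|x-v\|_2\le2\eta_t$. Step 5 then accepts $v$.

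**All stages.** Initially $\|x-x_0\|_2\le1\le2\eta_0$, and $\sum_t3\beta_t\le0.3$. The numbers $\rho_t$ are nonincreasing. Let $t^*$ be the last stage with $\rho_t\ge e_H$, or $0$ if there is none. With probability at least $0.7$, we have $\|x-x_{t^*}\|_2\le2\eta_{t^*}$.

If $t^*=T$, which always holds in case (a), the error is at most $\epsilon$. Otherwise step 5 limits all later movement to $6\eta_{t^*}$. Since $\rho_{t^*+1}<e_H$, inequality (1) gives
$$\|x-x_T\|_2\le16\eta_{t^*+1}\le16\max\{16e_H,\ \sqrt{e_H}\,(s/H)^{1/4}\}\le C\sqrt{e_H\bar e_H}.$$

**Number of measurements.** In Algorithm 1, $b$ takes at most $1+\log(8\sqrt s/\eta)$ values. The value $2^{l-1}\lambda$ has probability at most $\mu4^{l+1}\lambda^2/\eta^2$, plus $p$ when $l=0$. Therefore
$$\eta^2\,\mathbb Eb^{-2}\le\frac{4p\eta^2}{\lambda^2}+16\mu\big(1+\log(8\sqrt s/\eta)\big).$$
The first term is $O(\rho^2s/\eta^4)$. Using $\log^2(1/\beta)\le C/\beta$, we obtain
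$$m_t\le C\beta_t^{-2}\big(\rho_t^2s\eta_t^{-4}+HL\big)\log N,\qquad \beta_t^{-2}\le900\min\{4^{T-t},T^2\}.$$
In case (a), $\rho_t^2s\eta_t^{-4}=16^{t-T+1}\rho^2s\epsilon^{-4}$. In case (b), it is at most $H$. Summing over $t$ and using $T\le L$ gives both stated bounds.

**Running time.** Step 4 is a rational convex quadratic program, solvable exactly in polynomial time [18]. The rounding in step 3 prevents bit lengths from accumulating across stages.

It suffices to generate the random variables to $B=C\log(mN)$ bits. Rounding changes a given sign with probability at most $2^{-B}\sqrt{N+1}$. When no sign changes, it moves each empirical mean by at most $2^{-B}$. These effects are absorbed by the constant in $m_t$ and the margin between $0.7$ and $2/3$. ∎

### B. Proof of Theorem 2

We use the following result of [17]. Under randomized ETH, there is $\delta_0>0$ such that no bounded-error algorithm decides 3-SAT in time $O(2^{\delta_0\nu})$, even for formulas promised to have at most one satisfying assignment.

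We encode such a formula in a subspace. If the formula is satisfiable, every vector of small $\ell_1$ norm in that subspace is close to one line, and the line reveals the assignment.

**Construction.** Fix integers $k\ge3$ and $q\ge2k$. Let $\mathbb F$ be a field whose size $Q\ge2q^{2k+4}$ is a power of two, and fix $I\subset\mathbb F$ with $|I|=q$. Put $V=\mathbb F^d$, where $d=\lceil\nu/(k\log Q)\rceil$.

Pad the formula with variables forced to zero. An assignment is then a tuple $w=(w_1,\dots,w_k)\in V^k$, which we view as the polynomial $w(\xi)=\sum_tw_t\xi^{t-1}$. Its *graph* is $\{(i,w(i)):i\in I\}$. Elements $u\in\mathbb F^k$ are viewed as polynomials in the same way.

For $j\in V$, the dot product $j\cdot w\in\mathbb F^k$ is taken block by block. For uniform $j$, two distinct elements of $V$ have the same dot product with $j$ with probability $1/Q$.

Introduce three real arrays:

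- $X(i,\sigma)$, for $i\in I$ and $\sigma\in V$;
- $Y(j,u)$, for $j\in V$ and $u\in\mathbb F^k$;
- $Z(P,i,\alpha,\sigma)$, for each triple $P$ of blocks, $i\in I$, $\sigma\in V$, and each $\alpha\in V^P$ that satisfies all clauses contained in those blocks.

For all $j,i,P$, all $\zeta\in\mathbb F$ and all $\theta\in\mathbb F^P$, impose
$$\sum_{\sigma:\ j\cdot\sigma=\zeta}X(i,\sigma)=\sum_{u:\ u(i)=\zeta}Y(j,u),\tag{3}$$
$$\sum_{\alpha,\sigma:\ j\cdot\alpha=\theta,\ j\cdot\sigma=\zeta}Z(P,i,\alpha,\sigma)=\sum_{u:\ u_P=\theta,\ u(i)=\zeta}Y(j,u).\tag{4}$$

From a solution of these equations, form a vector $v$ as follows. List the entries of $X$. Then, for each entry $r$ of $\frac q{|V|}Y$ and of $\binom k3^{-1}Z$, list $q^2$ copies of $r/q^2$. These vectors form a subspace $E_0$. Write
$$M=\frac{\|v\|_1}q=\frac{\|X\|_1}q+\frac{\|Y\|_1}{|V|}+\frac{\|Z\|_1}{q\binom k3}.$$
The copies of an entry $r$ have Euclidean norm $|r|/q$, so
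$$\|v\|_2\le\|X\|_2+M.\tag{5}$$

A satisfying assignment $w^*$ gives a vector $v^*\in E_0$. Set the entries $X(i,w^*(i))$, $Y(j,j\cdot w^*)$ and $Z(P,i,w^*_P,w^*(i))$ to one, and all others to zero. Then
$$\|v^*\|_1=3q,\qquad\|v^*\|_2^2\le q+4.\tag{6}$$

**Lemma 2.** *If $w^*$ is the only satisfying assignment, then every $v\in E_0$ satisfies*
$$\operatorname{dist}(v,\mathbb Rv^*)\le\frac{12\sqrt k}{q}\|v\|_1.$$

*Proof.* For $w\in V^k$, define
$$\Phi(w)=\sum_{i\in I}X(i,w(i)),\qquad\Psi(w)=\mathbb E_jY(j,j\cdot w).$$

*Step 1: $|\Phi(w)|\le2kM$ for every $w\ne w^*$.*

Take $\zeta=j\cdot w(i)$ in (3), sum over $i$, and average over $j$. The left side differs from $\Phi(w)$ by at most $\|X\|_1/Q\le M$. On the right, $u=j\cdot w$ is counted $q$ times. Every other $u$ is counted at most $k-1$ times, since distinct polynomials of degree less than $k$ agree in at most $k-1$ points. Hence
$$|\Phi(w)-q\Psi(w)|\le kM.$$

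Now choose a triple $P$ containing a clause that $w$ violates. Repeat the computation with (4), taking $\theta=j\cdot w_P$. Every $\alpha$ on the left differs from $w_P$, so the left side has absolute value at most $\|Z\|_1/Q\le M$. The right side again differs from $q\Psi(w)$ by at most $(k-1)M$. Thus $|q\Psi(w)|\le kM$, which proves the claim.

*Step 2: if $|\Phi(w)|\le2kM$ for all $w$, then $\|X\|_2\le2\sqrt kM$.*

Normalize so that $M=1$, and let $S=\{(i,\sigma):|X(i,\sigma)|\ge1/q\}$. Since $\|X\|_1\le q$, we have $|S|\le q^2$ and $\|X_{S^c}\|_2^2\le1$. Define
$$\Gamma_j=\sum_{(i,\sigma)\in S}X(i,\sigma)\sum_{\sigma':\ j\cdot\sigma'=j\cdot\sigma}X(i,\sigma').$$
Then $|\Gamma_j|\le q^2$ and $\mathbb E_j\Gamma_j\ge\|X_S\|_2^2-q^2/Q$. By (3),
$$\Gamma_j=\sum_uY(j,u)\sum_{(i,\sigma)\in S_{j,u}}X(i,\sigma),\qquad S_{j,u}=\{(i,\sigma)\in S:j\cdot\sigma=u(i)\}.\tag{7}$$

Call $j$ *bad* if some $S_{j,u}$ contains $k+1$ points that do not lie on a common graph. Fix $k+1$ points $(i_r,\sigma_r)$ of $S$ that do not lie on a common graph. By linear algebra, there are $\lambda_r\in\mathbb F$ such that $\sum_r\lambda_ru(i_r)=0$ for all $u\in\mathbb F^k$, but $\sum_r\lambda_r\sigma_r\ne0$. These points can lie in one $S_{j,u}$ only if $j\cdot\sum_r\lambda_r\sigma_r=0$, which has probability $1/Q$. A union bound gives
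$$\Pr(j\text{ is bad})\le q^{2k+2}/Q.$$

Suppose that $j$ is not bad. We bound the inner sum in (7) in two cases.

- If $|S_{j,u}|\le k$, its absolute value is at most $\sqrt k\|X\|_2$.
- Otherwise, any $k+1$ points of $S_{j,u}$ lie on a graph. Fix $k$ of them. They determine a unique $w$, whose graph therefore contains all of $S_{j,u}$. Also $j\cdot w=u$, because the two polynomials agree at $k$ points. So $S_{j,u}$ is exactly the intersection of $S$ with the graph of $w$. The remaining points of that graph contribute at most $q\cdot\frac1q=1$ to $\Phi(w)$. The inner sum thus has absolute value at most $2k+1$.

Use these bounds and $\mathbb E_j\|Y(j,\cdot)\|_1\le1$ when $j$ is not bad, and use $|\Gamma_j|\le q^2$ when it is. This gives
$$\|X\|_2^2\le1+\frac{q^2+q^{2k+4}}Q+\max\{\sqrt k\|X\|_2,\ 2k+1\}\le2+\max\{\sqrt k\|X\|_2,\ 2k+1\}.$$
Since $k\ge3$, it follows that $\|X\|_2\le2\sqrt k$.

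*Step 3: removing the solution.*

Given $v\in E_0$, let $v'=v-\frac{\Phi(w^*)}qv^*$, and mark its associated quantities by primes. Then $\Phi'(w^*)=0$. Since $|\Phi(w^*)|\le qM$, equation (6) gives $M'\le4M$. Step 1, applied to $v'$, covers every $w\ne w^*$, so Step 2 applies to $v'$. By (5),
$$\|v'\|_2\le3\sqrt kM'\le12\sqrt kM.\qquad∎$$

**Choice of parameters.** Write $\kappa=\rho^2s/\epsilon^4$, and set
$$q=\Big\lfloor\frac s{(48\epsilon)^2}\Big\rfloor,\qquad k=\Big\lfloor\frac{\rho^2q^2}{576\,s}\Big\rfloor.$$
We have $s/\epsilon^2\ge\kappa\ge1/c$. For small enough $c$, it follows that $3\le k\le q/2$ and $k\ge c_1\kappa$, where $c_1>0$ is absolute.

Let $E=\mathbb R\oplus E_0\subset\mathbb R^N$, and let the rows of $D$ be an orthonormal basis of $E$. Counting coordinates gives
$$2^{\nu/k}\le N\le C_{k,q}\,2^{4\nu/k}.$$
Gaussian elimination produces a rational basis of $E$ in time $O(N^{C_0})$, with $C_0$ absolute.

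Suppose the formula has a unique satisfying assignment. By Lemma 2, $K_s$ lies within $12\sqrt{ks}/q\le\rho/2$ of the plane $\mathbb R\oplus\mathbb Rv^*$. Thus $D\in\mathcal D(s,\rho)$. Consider the signal
$$x^*=\Big(\frac12,\ \frac{4\epsilon}{\sqrt q}\,v^*\Big).$$
By (6), $\frac12\le\|x^*\|_2\le1$ and $\|x^*\|_1=\frac12+12\epsilon\sqrt q\le\sqrt s/2$. Hence $x^*\in\Sigma_s$.

**An accurate estimate reveals the assignment.** After rescaling, an estimate within $\epsilon$ of $x^*$ approximates the $X$-part of $v^*$ within $\sqrt q/4$. At most $q/4$ of its entries then have error at least $1/2$.

The entries exceeding $1/2$ therefore number at most $5q/4$, and they include at least $3q/4\ge k$ points of the graph of $w^*$. Interpolate through every $k$ of these points with distinct first coordinates, and test each resulting assignment. This finds $w^*$. The number of trials is constant, because $k$ and $q$ are fixed.

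**The reduction.** Suppose a scheme as in Theorem 2 has accuracy $\epsilon$ on $\Sigma_s$ for all frames in $\mathcal D(s,\rho)$ with $N$ sufficiently large.

Given a formula with at most one satisfying assignment, construct $E$ and draw the scheme's random coins. Run the scheme on each of the $2^m$ possible answer strings, stopping any run that exceeds its time or measurement bound. Apply the interpolation procedure to each output with at most $5q/4$ large entries. Accept only if a satisfying assignment is found.

An unsatisfiable formula is never accepted. For a satisfiable formula, one of the strings consists of the true answers for $x^*$, so we accept with probability at least $2/3$.

By (2) and $\omega\le c\kappa$, the total time is
$$O\big(N^{C_1c\kappa}\big)\le O\big(2^{4C_1c\nu/c_1}\big)$$
for an absolute constant $C_1$. Choosing $c<c_1\delta_0/(4C_1)$ contradicts [17]. ∎

## References

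[1] H. Beheshti, S. Daei and F. Haddadi, "Adaptive recovery of dictionary-sparse signals using binary measurements," arXiv:1805.07784, 2018.

[2] P. Boufounos and R. Baraniuk, "1-bit compressive sensing," *Proc. CISS*, 2008.

[3] R. Baraniuk, S. Foucart, D. Needell, Y. Plan and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," *IEEE Trans. Inf. Theory*, 2017.

[4] R. Baraniuk, S. Foucart, D. Needell, Y. Plan and M. Wootters, "One-bit compressive sensing of dictionary-sparse signals," arXiv:1606.07531, 2016.

[5] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach," *IEEE Trans. Inf. Theory*, 2013.

[6] S. Dirksen and S. Mendelson, "Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing," arXiv:1805.09409, 2018.

[7] J. Chen, A. Mazumdar and M. Yuan, "Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals," arXiv:2607.06750, 2026.

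[8] R. Giryes, Y. Plan and R. Vershynin, "On the effective measure of dimension in the analysis cosparse model," arXiv:1410.0989, 2014.

[9] A. Tillmann, R. Gribonval and M. Pfetsch, "Projection onto the cosparse set is NP-hard," arXiv:1303.5305, 2013.

[10] V. Bhattiprolu, V. Guruswami, E. Lee and X. Ren, "Inapproximability of finding sparse vectors in codes, subspaces, and lattices," arXiv:2410.02636.

[11] V. Bhattiprolu, "Inapproximability of L1→L2 subspace distortion," arXiv:2611.22531, 2026.

[12] A. Andoni, R. Krauthgamer and K. Onak, "Streaming algorithms via precision sampling," *Proc. FOCS*, 2011.

[13] K. Knudson, R. Saab and R. Ward, "One-bit compressive sensing with norm estimation," *IEEE Trans. Inf. Theory*, 2016.

[14] S. Arora, L. Babai, J. Stern and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, 1997.

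[15] Karthik C. S., B. Laekhanukit and P. Manurangsi, "On the parameterized complexity of approximating dominating set," *J. ACM*, 2019.

[16] B. Lin, "Constant approximating k-clique is W[1]-hard," *Proc. STOC*, 2021.

[17] C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi, "The complexity of Unique k-SAT: An isolation lemma for k-CNFs," *J. Comput. Syst. Sci.*, 2008.

[18] M. Kozlov, S. Tarasov and L. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, 1980.

[19] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *J. Inequal. Pure Appl. Math.*, 2003.

[20] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[21] B. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.
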